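# Understanding Attention Imbalance with One Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

In this work, we give a short, self-contained proof of the main theorem of Ghosal, Hashimoto and Raghunathan (2024). The theorem says that, in a one-layer transformer, a finetuning step on one fact moves the attention on every subject in the same direction, and it identifies that direction. Our proof uses one scalar derivative and one inner product. It needs no softmax Jacobian and no case analysis, and it is exact at every learning rate. The same calculation (i) gives the salience threshold at which a fact starts to draw attention away from subjects and (ii) determines which non-orthogonal embeddings preserve the conclusion. We also give short proofs of the two supporting theorems, under the hypotheses used in their original proofs.

## 1. Introduction

Finetuning a language model on correct answers can make it less factual when those answers concern facts that it knows poorly (Ghosal et al., 2024; Gekhman et al., 2024). Ghosal et al. explain this through *attention imbalance*. The model learns to attend to the part of a question that names the relation, and so stops consulting what it has stored about the subject.

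Their central result, Theorem 4.5, describes how this happens in a one-layer transformer. Each training example assigns a relevance to its subject token and to its relation token. The sign of the difference decides whether the gradient step raises or lowers the attention on *all* subjects queried with that relation.

The existing proof starts from a formula for the key-query gradient, which it states without derivation. It then compares softmax fractions before and after the update. The standard way to supply the formula is to backpropagate through the Jacobian of the softmax (Litman, 2025; Agarwal et al., 2025). How much of this computation does the theorem need?

We find that very little is needed. The attention on a subject $s$ is an increasing function of a single linear measurement $\langle W_{\mathrm{KQ}},M_s\rangle$ of the key-query matrix, and the loss sees the matrix only through that measurement. A gradient step therefore adds a multiple of $M_s$, whose sign comes from one scalar derivative. Every subject $s'$ follows because $\langle M_s,M_{s'}\rangle>0$.

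In Section 3, we state the main theorem (Theorem 3.4), two consequences of its proof, and the two supporting theorems. Appendix A.1 contains the entire proof of the main theorem and depends on no other result.

## 2. Preliminaries and Setup

We use the setting of Ghosal et al. (2024).

**Facts and Prompts** A fact is a triple $(s,r,a)$ of a subject, a relation and an answer, where $(s,r)$ determines $a$. Pretraining presents it with the prompt $(s,r)$. Finetuning and evaluation use the prompt $(s,p_r)$, where $p_r$ is a question token for $r$. Subjects, relations, answers and question tokens form disjoint parts of a finite vocabulary $\mathcal T$. We fix $r$ and write $p=p_r$.

**One-Layer Transformer** Token $t$ is embedded as the standard basis vector $\phi(t)=e_t\in\mathbb R^{|\mathcal T|}$. The parameters are $W_{\mathrm V},W_{\mathrm{KQ}}\in\mathbb R^{|\mathcal T|\times|\mathcal T|}$. Let $\sigma$ denote the softmax and put $v_t=W_{\mathrm V}\phi(t)$. On the prompt $(s,p)$, the attention on the subject is

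$$
\mathrm{Att}_s=\sigma\big(\phi(s)^\top W_{\mathrm{KQ}}\phi(p),\ \phi(p)^\top W_{\mathrm{KQ}}\phi(p)\big)_1 .
$$

The logits and the predicted distribution are

$$
z=v_p+\mathrm{Att}_s\,(v_s-v_p),\qquad f=\sigma(z). \tag{1}
$$

The model answers with the token of largest logit. During pretraining, $r$ replaces $p$ in these formulas.

**Gradient Steps** The loss on an example with answer $a$ is the cross-entropy

$$
L=\log\sum_{t\in\mathcal T}e^{z_t}-z_a. \tag{2}
$$

A step with learning rate $\epsilon>0$ replaces a parameter $W$ by $W-\epsilon\,\partial L/\partial W$. We mark quantities after the step with a superscript $+$.

## 3. Theoretical Analysis of Attention and Salience

We first recall how the storage of a fact is measured (Section 3.1) and why attention can conceal a stored fact (Section 3.2). We then turn to the main theorem (Section 3.3) and to the effect of pretraining frequency (Section 3.4). The definitions and Theorems 3.2, 3.4 and 3.7 are due to Ghosal et al. (2024), with the refinements noted below.

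### 3.1. Measuring Stored Knowledge

**Definition 3.1 (Fact Salience).** The salience of $(s,r,a)$ is $S(s,r,a)=(v_s)_a$.

Salience is thus one entry of $W_{\mathrm V}$: the logit that the subject, on its own, gives to the correct answer.

### 3.2. Hiding Knowledge Through Attention

By (1), the logits lie on the segment from $v_p$ to $v_s$. Near the endpoint $v_p$, the preferences of the question token prevail.

**Theorem 3.2 (Hidden knowledge).** *Suppose $(v_p)_a$ is not constant as $a$ ranges over the answers of facts with relation $r$. Then for all large $\lambda$, the model with $W_{\mathrm{KQ}}=\lambda I$ answers some such fact incorrectly. In particular, if the model is perfectly accurate at $W_{\mathrm{KQ}}=0$, a change of attention alone destroys its perfect accuracy.*

The proof is in Appendix A.3.

**Remark: Accuracy at Balanced Attention** Our hypothesis follows from Assumptions A.2 and A.3 of Ghosal et al. Their Theorem 4.2 words perfect accuracy at $W_{\mathrm{KQ}}=0$ as a conclusion, while their proof takes it as given. It has to be assumed, as an example in Appendix A.3 shows.

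### 3.3. Attention Dynamics Under Finetuning

We now ask which way finetuning moves the logits along this segment.

**Definition 3.3 (Token Relevance).** For an example $(s,p,a)$, let $f$ be the prediction on $(s,p)$ and set

$$
s_{\mathrm{rel}}=(e_a-f)^\top v_s,\qquad p_{\mathrm{rel}}=(e_a-f)^\top v_p .
$$

Definition 4.4 of Ghosal et al. misprints the prompt in $p_{\mathrm{rel}}$ as $(r,p_r)$. We follow their Appendix A.5, where both relevances use the prediction on the training prompt.

**Theorem 3.4 (Main theorem; Ghosal et al., Theorem 4.5).** *Start from any $W_{\mathrm V}$ and $W_{\mathrm{KQ}}$, and take a gradient step on $(s,p,a)$ with any learning rate $\epsilon>0$. For every subject $s'$, including $s'=s$, the attention on $s'$ in the prompt $(s',p)$ satisfies*

$$
\operatorname{sign}\big(\mathrm{Att}_{s'}^{+}-\mathrm{Att}_{s'}\big)=\operatorname{sign}\big(s_{\mathrm{rel}}-p_{\mathrm{rel}}\big).
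$$

Attention does not involve $W_{\mathrm V}$, so the statement holds whether or not $W_{\mathrm V}$ is updated in the same step. We give the proof in Appendix A.1 and discuss three of its features here.

**One Identity Covers Every Case** Let $u_t$ be the log-odds of $\mathrm{Att}_t$, let $g$ be the logistic function, and put $M_t=(\phi(t)-\phi(p))\phi(p)^\top$. The proof shows that

$$
u_{s'}^{+}-u_{s'}=\epsilon\,g'(u_s)\,\langle M_s,M_{s'}\rangle\,(s_{\mathrm{rel}}-p_{\mathrm{rel}}),
$$

where every factor before the last is positive. Table 1 lists the steps that this identity replaces.

*Table 1. Comparison with the original argument.*

| Task | Original argument, with its gradient formula derived by backpropagation | This proof |
|---|---|---|
| Differentiate | Differentiate in both attention weights, apply the softmax Jacobian, pass to $W_{\mathrm{KQ}}$ and collect terms | One scalar derivative |
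| Pass from $s$ to $s'$ | Track entries of the updated matrix and compare two softmax fractions | One inner product |
| Treat $s'=s$ | Needs a further case, since the comparison holds the subject's score fixed | Included |
| Use orthogonality | To discard cross terms | Only to check one sign |

**Salience Sets the Direction** Ghosal et al. argue informally that less salient facts are the ones with $s_{\mathrm{rel}}<p_{\mathrm{rel}}$. Factoring the derivative makes this exact.

**Corollary 3.5 (Salience threshold).** *Fix $W_{\mathrm{KQ}}$ and all entries of $W_{\mathrm V}$ other than $S(s,r,a)$. There is a number $\theta$ such that a step on $(s,p,a)$ lowers every $\mathrm{Att}_{s'}$ when $S(s,r,a)<\theta$, and raises every $\mathrm{Att}_{s'}$ when $S(s,r,a)>\theta$.*

**Orthogonality Can Be Relaxed** The identity does not depend on the choice of embeddings, so it also tells us exactly when the theorem survives a different choice.

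**Corollary 3.6 (General embeddings).** *Allow arbitrary fixed nonzero embeddings $\phi(t)\in\mathbb R^k$, with $W_{\mathrm V}\in\mathbb R^{|\mathcal T|\times k}$ and $W_{\mathrm{KQ}}\in\mathbb R^{k\times k}$. If $s_{\mathrm{rel}}\ne p_{\mathrm{rel}}$, the conclusion of Theorem 3.4 holds for $s'$ if and only if*

$$
(\phi(s)-\phi(p))^\top(\phi(s')-\phi(p))>0 .
$$

*This condition holds for all $s'$ when the embeddings are unit vectors whose pairwise inner products are less than $1/3$ in absolute value. The constant $1/3$ cannot be increased.*

Both corollaries are proved in Appendix A.2.

### 3.4. Pretraining Frequency and Salience

The last result connects salience to the number of times that a fact is seen.

**Theorem 3.7 (Frequent facts are salient).** *Pretrain from $W_{\mathrm V}=0$ for one epoch, with batch size one and learning rate $\epsilon$. Suppose that throughout training the entries of $W_{\mathrm{KQ}}$ and $W_{\mathrm V}$ are bounded in absolute value by $C_{\mathrm{KQ}}/2$ and $C_{\mathrm V}$, respectively. If $(s,r,a)$ occurs $n$ times and $s$ occurs at most $n\,e^{-C_{\mathrm{KQ}}}(|\mathcal T|-1)/(2e^{C_{\mathrm V}})$ times, then at the end of the epoch*

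$$
S(s,r,a)\ge n c_1\epsilon,\qquad c_1=\frac{e^{-C_{\mathrm{KQ}}}}{2|\mathcal T|}.
$$

The proof is in Appendix A.4.

**Remark: Normalization** Ghosal et al. prove their Theorem 4.6 from zero initialization with entrywise bounds $C_{\mathrm{KQ}}/2$ and $C_{\mathrm V}/2$ (their Assumptions A.7 and A.8), although its statement omits the halves. We keep the first bound, relax the second, and give an explicit $c_1$. We make no claim when the key-query entries are bounded only by $C_{\mathrm{KQ}}$.

## 4. Related Works

**Finetuning and Factuality** The closest work is Ghosal et al. (2024), which contains the only earlier proof of Theorem 3.4 that we know. They observe that subjects move together because all prompts for a relation share the score of $p$ on itself. In our proof, this shared entry is what makes $\langle M_s,M_{s'}\rangle$ positive. Gekhman et al. (2024) study finetuning on unfamiliar facts empirically. Goyal et al. (2025) use a one-layer transformer to explain why finetuning can reduce reliance on context. Our focus is instead on the proof of the original mechanism.

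**Gradients of Attention** Litman (2025, Theorem 5.2) and Agarwal et al. (2025, Section 3.4) use the softmax Jacobian to derive the gradient with respect to attention scores, for any number of tokens. Their formula specializes to the gradient needed here. We avoid it by using the standard fact that a two-way softmax is a logistic function, which Che et al. (2026, Appendix A.1) also apply to two-token prompts. Treating score differences as linear measurements of the key-query matrix is central to Tarzanagh et al. (2023).

**Influence Between Examples** Measuring the effect of one example on another by an inner product of gradients is the viewpoint of the neural tangent kernel (Jacot et al., 2018). Ren and Sutherland (2025) apply it to language model finetuning. In general it describes a step only to first order. Here it is exact, because the attention log-odds are linear in $W_{\mathrm{KQ}}$.

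## 5. Discussion

We have shown that the attention dynamics theorem of Ghosal et al. (2024) follows from one derivative and one inner product. The ingredients are standard, and the saving comes from reducing to a single scalar before differentiating. This reduction also separates the two parts of the mechanism: salience determines the direction of the update, and the geometry of the embeddings determines which subjects follow it. Like the original theorem, our statement concerns one step on a two-token prompt. With longer prompts, the loss depends on several score differences, and finding the right sign condition there is a natural next question.

## A. Theory Appendix

### A.1. Proof of the Main Theorem

Write $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $g(u)=1/(1+e^{-u})$, so that $g'>0$.

*Proof of Theorem 3.4.* The first coordinate of a softmax of two scores is $g$ of their difference. Hence, for every subject $t$,

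$$
\mathrm{Att}_t=g(u_t),\qquad u_t=\langle W_{\mathrm{KQ}},M_t\rangle,\qquad M_t=(\phi(t)-\phi(p))\,\phi(p)^\top .
$$

By (1) and (2), the loss depends on $W_{\mathrm{KQ}}$ only through the number $u_s$, and

$$
-\frac{dL}{du_s}=g'(u_s)\,(e_a-f)^\top(v_s-v_p)=g'(u_s)\,(s_{\mathrm{rel}}-p_{\mathrm{rel}}).
$$

The gradient of $u_s$ is $M_s$, so the step adds $-\epsilon\,(dL/du_s)\,M_s$ to $W_{\mathrm{KQ}}$. Taking the inner product with $M_{s'}$ gives

$$
u_{s'}^{+}-u_{s'}=\epsilon\,g'(u_s)\,\langle M_s,M_{s'}\rangle\,(s_{\mathrm{rel}}-p_{\mathrm{rel}}). \tag{3}
$$

Since $\langle M_s,M_{s'}\rangle=(e_s-e_p)^\top(e_{s'}-e_p)=1+e_s^\top e_{s'}>0$ and $g'>0$, the attention $g(u_{s'})$ changes with the sign of $s_{\mathrm{rel}}-p_{\mathrm{rel}}$. ∎

### A.2. Consequences of the Proof

*Proof of Corollary 3.5.* Put $d=v_s-v_p$. For $t\ne a$, let

$$
q_t=\frac{f_t}{1-f_a}=\frac{e^{z_t}}{\sum_{t'\ne a}e^{z_{t'}}},\qquad\text{and set}\qquad \theta=(v_p)_a+\sum_{t\ne a}q_t d_t .
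$$

The entry $S(s,r,a)$ affects only coordinate $a$ of $z$ and of $d$, so $\theta$ does not depend on it. Moreover,

$$
s_{\mathrm{rel}}-p_{\mathrm{rel}}=(1-f_a)\,d_a-\sum_{t\ne a}f_t d_t=(1-f_a)\,\big(S(s,r,a)-\theta\big).
$$

As $f_a<1$, Theorem 3.4 gives the claim. ∎

*Proof of Corollary 3.6.* The derivation of (3) is valid for any fixed embeddings, and

$$
\langle M_s,M_{s'}\rangle=\|\phi(p)\|^2\,(\phi(s)-\phi(p))^\top(\phi(s')-\phi(p)).
$$

This proves the criterion. For unit vectors, the right side equals

$$
1+\phi(s)^\top\phi(s')-\phi(s)^\top\phi(p)-\phi(s')^\top\phi(p),
$$

which is positive under the stated bound, also when $s'=s$. It is zero when the Gram matrix of $\phi(s),\phi(s'),\phi(p)$ is $\frac43I-\frac13ww^\top$ with $w=(1,1,-1)^\top$. This matrix has unit diagonal and off-diagonal entries $\pm\frac13$. Its eigenvalues $\frac43,\frac43,\frac13$ are positive, so such vectors exist. ∎

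### A.3. Results on Hidden Knowledge

*Proof of Theorem 3.2.* By hypothesis, there are a fact $(s,r,a)$ and an answer $b$ with $(v_p)_b>(v_p)_a$. At $W_{\mathrm{KQ}}=\lambda I$ we have $\mathrm{Att}_s=g(-\lambda)$, which tends to $0$ as $\lambda\to\infty$. By (1), $z\to v_p$, so $z_b>z_a$ for all large $\lambda$. ∎

**Why Accuracy Must Be Assumed** Beyond our hypothesis, Ghosal et al. take $W_{\mathrm V}$ to be nonnegative and require that each fact satisfy

$$
(v_s)_a\ge\max_b\,(v_r)_b-(v_r)_a,
$$

where $b$ ranges over the answers for $r$ (their Assumption A.4). Take two facts $(s_1,r,a_1)$ and $(s_2,r,a_2)$ with $a_1\neq a_2$. Set $v_r=v_p=e_{a_1}$ and $v_{s_1}=v_{s_2}=2e_{a_2}$, and let all other columns be zero. Every assumption holds, with the displayed inequality reading $0\ge0$ and $2\ge1$. Yet at $W_{\mathrm{KQ}}=0$ both prompts have logits $\frac12e_{a_1}+e_{a_2}$, so the first fact is answered incorrectly.

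### A.4. Results on Pretraining Frequency

We use the standard observation that cross-entropy gradients sum to zero over the vocabulary.

*Proof of Theorem 3.7.* By (1) and (2), a pretraining step on $(s',r',a')$ adds $\epsilon\,\mathrm{Att}_{s'}(e_{a'}-f)$ to $v_{s'}$ and $\epsilon\,(1-\mathrm{Att}_{s'})(e_{a'}-f)$ to $v_{r'}$. It changes no other column of $W_{\mathrm V}$. The coordinates of $e_{a'}-f$ sum to zero, so the same holds for every column of $W_{\mathrm V}$, and hence for $z$, throughout training.

The inequality of arithmetic and geometric means now gives $\sum_t e^{z_t}\ge|\mathcal T|$. Together with the entrywise bounds, this shows that at every step

$$
f_a\le \frac{e^{C_{\mathrm V}}}{|\mathcal T|},\qquad 1\ge\mathrm{Att}_{s'}\ge g(-C_{\mathrm{KQ}})\ge\beta:=\frac{e^{-C_{\mathrm{KQ}}}}{2}.
$$

Let $m$ be the number of examples with subject $s$, so that $m\,e^{C_{\mathrm V}}\le n\beta(|\mathcal T|-1)$. Summing their contributions to $(v_s)_a$ gives

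$$
S(s,r,a)=\epsilon\sum_{\text{steps with subject }s}\mathrm{Att}_s\big(\mathbf 1\{a'=a\}-f_a\big)\ \ge\ \epsilon\Big(n\beta-\frac{m\,e^{C_{\mathrm V}}}{|\mathcal T|}\Big)\ \ge\ \frac{n\beta\epsilon}{|\mathcal T|}=nc_1\epsilon. \qquad ∎
$$
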